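# Convex Potential Gauge Functions: The Least Exponent for a Family of Bases

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $K$ be the positive orthant of $\mathbb R^n$ or the cone of $n\times n$ positive semidefinite matrices. We study the infimum $p$ of the exponents for which some concave gauge function $\varphi$ of $K$ makes the potential $(t/\varphi(x))^p$ convex on every base of $K$ whose normal has condition number at most $R$. For all $n\ge2$ and $R>1$, the quantity $(p-1)^2/p$ is within absolute constant factors of $(R-1)^2R^{-1}\log(1+n/R)$. When $n/R\to\infty$ with $R$ bounded away from $1$, we obtain $p\sim c(R)\log(n/R)$, with an explicit $c(R)$ which is the same for both cones. In particular, for a fixed $R>1$, no choice of gauges gives an exponent independent of the dimension.

*Key Words:* Concave gauge function, potential function, majorization, positive semidefinite matrices.

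## 1 Introduction

Several interior point methods work with a potential of the form
$$f(x,t)=(t/\varphi(x))^p ,$$
where $t$ measures the objective and $\varphi$ is a concave gauge function of a cone $K$. Being homogeneous of degree $0$, this function is not convex. It may become convex when $x$ is confined to a base $\langle e,x\rangle=1$ of the cone and $p$ is large enough. The relevant base can change during an algorithm. In Karmarkar's method [6], the normal $e$ at an iterate $\bar x$ has coordinates $1/\bar x_i$, and its condition number $\max e_i/\min e_i$ is that of $\bar x$.

For the geometric mean on the orthant of $\mathbb R^n$, convexity holds exactly when $p\ge n$; see Iri–Imai [5], Imai [4] and Crouzeix–Ferland–Schaible [3]. Barbara and Crouzeix [1] introduced potentials of general concave gauges. They showed that weighted geometric means do not lower the exponent [1, Theorem 8.1]. For power means they stated a sufficient exponent which depends on the condition number of $e$ and not on $n$ [1, Theorem 8.2].

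We determine how far the exponent can be lowered when *any* concave gauge may be used, and all the bases of condition number at most $R$ must be served. For $R\ge2$ the answer is of order
$$R\log(1+n/R),$$
both on the orthant and on the cone of positive semidefinite matrices. It passes from $\log n$ to $n$ as $R$ grows. Theorem 2.1 gives the order for every $R>1$. Theorem 2.2 gives the exact leading constant when $n/R\to\infty$ and $R$ stays away from $1$. It follows that the dimension-free statement of [1] is incorrect, and that it cannot be restored by changing the gauge.

To our knowledge, no lower bound valid for all gauges was known for this problem. Two earlier results resemble the ends of the range. For $R\to\infty$, it is the bound $n$ of Nesterov and Nemirovskii [7] on the parameter of a self-concordant barrier of the orthant. For bounded $R$, it is the entropy bound on the variation of a martingale of probabilities, whose order is attained by a halving construction of B. Weiss; see Neyman [8]. The chain used in Section 3 is adapted from that construction. Adding up the logarithmic losses of a positive concave function along a path is familiar from portfolio theory; see Pal–Wong [9]. The exact constant needs a different chain, in which many groups of coordinates concentrate at different speeds, and a new gauge to match it.

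Section 2 contains the definitions and the two main theorems. The first theorem is proved in Sections 3 and 4, and the second in Sections 5 and 6. Section 7 returns to power means and to the Lebesgue space $L^2(\Omega)$.

Our notation is as follows. The cone $K$ is either $[0,+\infty)^n$ or the cone $\mathscr P_n$ of real symmetric positive semidefinite matrices, with $\langle B,X\rangle=\operatorname{tr}(BX)$. Always $n\ge2$. A *concave gauge* of $K$ is a concave, upper semicontinuous, positively homogeneous function with domain $K$, which is nonnegative and not identically zero on $K$. It is then positive on $\operatorname{int}K$. It is a *barrier* if it vanishes on the boundary of $K$. For $e\in\operatorname{int}K$ we put
$$\Omega_e=\{x\in\operatorname{int}K:\langle e,x\rangle=1\}.$$
The set $U_R$ consists of those $e\in\operatorname{int}K$ whose largest coordinate (eigenvalue) is at most $R$ times the smallest one. We write $\mathbf 1=(1,\dots,1)$, $x(A)=\sum_{i\in A}x_i$, and
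$$b=R-1,\qquad \beta=\frac1{p-1},\qquad \omega(u)=u-\log(1+u).$$
The function $\omega$ is nonnegative, decreases on $(-1,0]$ and increases on $[0,+\infty)$. For $u\geq0$ we have $\omega(u)\ge u^2/(2+2u)$, and for $0\le u<1$ we have $\omega(-u)\ge u^2/2$.

## 2 Potential Gauge Functions on a Family of Bases

*Definition 2.1: Let $p>1$ and $R>1$. A concave gauge $\varphi$ of $K$ is $(p,R)$-admissible if $(t/\varphi(x))^p$ is convex on $\Omega_e\times(0,+\infty)$ for every $e\in U_R$. The infimum of the $p$ for which such a gauge exists is denoted by $p_n(R)$ for the orthant and by $P_n(R)$ for $\mathscr P_n$.*

Convexity for one exponent implies convexity for all larger ones, so nothing is lost by assuming $p>1$. Both infima are nondecreasing in $R$. For $R=1$ a linear gauge would allow every $p\geq1$.

*Theorem 2.1: Let $n\ge2$, $R>1$ and $\Lambda=\dfrac{(R-1)^2}{R}\log\Big(1+\dfrac nR\Big)$. Then*

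i) $\dfrac{nR}{R+n-1}\le p_n(R)\le P_n(R)\le n$;

ii) *for $p=p_n(R)$ and for $p=P_n(R)$,*
$$\frac{\Lambda}{400}\le\frac{(p-1)^2}{p}\le20\,\Lambda .$$

*Theorem 2.2: Set*
$$\theta=\frac{\sqrt R-1}{\sqrt R+1},\qquad c(R)=\frac{2}{\theta^{-2}-1+2\log\theta}.$$
*Let $R_0>1$. As $n/R\to\infty$, uniformly in $R\ge R_0$,*
$$p_n(R)\sim P_n(R)\sim c(R)\log(n/R).$$

The function $c$ is continuous. It is equivalent to $(R-1)^2/8$ as $R\to1$, and to $R/4$ as $R\to\infty$.

We begin by eliminating the variable $t$.

*Proposition 2.1: Let $\varphi$ be a concave gauge of $K$, $e\in\operatorname{int}K$ and $p>1$. The following are equivalent.*

i) *$(t/\varphi(x))^p$ is convex on $\Omega_e\times(0,+\infty)$.*

ii) *$\varphi^{1+\beta}$ is concave on $\Omega_e$.*

iii) *$\chi_e=\varphi^{1+\beta}\langle e,\cdot\rangle^{-\beta}$ is concave on $\operatorname{int}K$.*

*Proof:* Put $g=\varphi^{1+\beta}$, so that $f=t^p/g^{p-1}$. The function $t^p/u^{p-1}$ is convex in $(t,u)$ and decreasing in $u$. Hence (ii) implies (i). Conversely,
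$$\inf_{t>0}\{f(x,t)-pt\}=-(p-1)g(x),$$
and partial minimization preserves convexity. Finally, $\chi_e$ is positively homogeneous and equals $g$ on $\Omega_e$. Such a function is concave on $\operatorname{int}K$ if and only if it is concave on one base. □

*Proposition 2.2:*

i) $p_n(R)\le P_n(R)\le n$.

ii) *If the orthant has a $(p,R)$-admissible gauge, it has one which is invariant under permutations.*

iii) *The infima $p_n(R)$ and $P_n(R)$ do not change if only barriers are allowed.*

*Proof:*

i) The first inequality follows by restriction to diagonal matrices. For the second we recall the classical argument that $\det^{1/(n-1)}$ is concave on every base $\Omega_B$. Let $X\in\Omega_B$ and $\langle B,H\rangle=0$. Then $H$ is not definite. Among the eigenvalues $d_i$ of $X^{-1/2}HX^{-1/2}$, at most $n-1$ are positive and at most $n-1$ are negative. Therefore $(\sum d_i)^2\le(n-1)\sum d_i^2$. This says that the second derivative of $\det^{1/(n-1)}$ in the direction $H$ is nonpositive.

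ii) Take the minimum of $\varphi\circ\Pi$ over the permutation matrices $\Pi$, and use Proposition 2.1(ii).

iii) Let $\varphi$ be $(p,R)$-admissible, let $p'>p$, and put $\beta'=1/(p'-1)<\beta$. Let $\psi$ be the geometric mean, or $\det^{1/n}$. For $0<s<1$ the gauge $\varphi^{1-s}\psi^s$ is a barrier. Its power $1+\beta'$ is a product of positive powers of $\varphi^{1+\beta}$ and $\psi$, which are concave on $\Omega_e$ for $e\in U_R$. The two exponents have sum at most $1$ when $s$ is small. The product is then concave on $\Omega_e$. □

## 3 Lower Bounds on the Positive Orthant of $\mathbb R^n$

In this section and in Section 5, $\varphi$ is a $(p,R)$-admissible gauge of the orthant which is invariant under permutations, and $\chi=\chi_{\mathbf 1}$. The function $\chi$ is concave, positive, homogeneous and symmetric on the open orthant. Hence it is nondecreasing in each coordinate, and
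$$(\min_i x_i)\,\chi(\mathbf 1)\le\chi(x)\le\frac{\sum x_i}{n}\,\chi(\mathbf 1).\tag{3.1}$$

*Definition 3.1: A vector $h$ spreads $x$ if the indices can be partitioned into blocks such that, on each block, $\sum h_i=0$ and $(x_i-x_j)(h_i-h_j)\ge0$ for all $i,j$.*

*Proposition 3.1: Assume that $x$ and $x+h$ have positive coordinates and that $h$ spreads $x$. Let $e\in U_R$ and $u=\langle e,h\rangle/\langle e,x\rangle$. Then $\beta u<1$ and*
$$\log\chi(x)-\log\chi(x+h)\ge\beta\,\omega(u)+\omega(-\beta u).\tag{3.2}$$

*Proof:* Let $0<s\le1$. Order each block so that both $x$ and $h$ are nonincreasing. The partial sums of $h$ are then nonnegative, so $x+sh$ majorizes $x$ on each block. Thus $x$ is a convex combination of permutations of $x+sh$ [2, Chapter II], and $\varphi(x+sh)\le\varphi(x)$. Consequently
$$\chi_e(x+sh)\le(1+su)^{-\beta}\chi_e(x).$$
Since $\chi_e$ is concave,
$$\chi_e(x+h)-\chi_e(x)\le\lim_{s\downarrow0}\frac{\chi_e(x+sh)-\chi_e(x)}s\le-\beta u\,\chi_e(x).$$
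As $\chi_e(x+h)>0$, we get $\beta u<1$. The vectors $x$ and $x+h$ have the same sum, so
$$\chi(x+h)\le(1+u)^\beta(1-\beta u)\,\chi(x),$$
which is (3.2). □

*Proof of the lower bounds in Theorem 2.1:*

i) Take $x=\mathbf 1$, $h=s(n-1,-1,\dots,-1)$ with $0<s<1$, and $e=(R,1,\dots,1)$. The inequality $\beta u<1$ reads $p>1+u$. Letting $s\to1$ gives $p\ge nR/(R+n-1)$.

ii) For $1\le k\le n$ put
$$x^k=\frac1n\mathbf 1+\frac1k\mathbf 1_{\{1,\dots,k\}}.$$
Starting from $k=n$, we pass from $k\ge2$ to $k'=k-d$, where $d=\lceil k/(R+1)\rceil\le k-1$, until $k=1$. The difference $x^{k'}-x^k$ spreads $x^k$, because $x^k$ is constant on $\{1,\dots,k\}$. Let $e$ equal $R$ on $\{k'+1,\dots,k\}$ and $1$ elsewhere. Then
$$-u=\frac{bd/k}{2+bd/n+bd/k}\ge\frac{bd/k}{2(1+bd/k)}\ge\frac b{4R}=:u_0 .$$

Let $N\ge1$ be the number of steps. By (3.1), $\chi(x^n)\le2\chi(x^1)$. Adding the inequalities (3.2), we obtain
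$$N\big(\beta u_0^2/2+\omega(\beta u_0)\big)\le\log2 .$$
Since $\omega(2)>\log2$, we have $\beta u_0<2$, and so $\omega(\beta u_0)\ge\beta^2u_0^2/6$. It follows that
$$\frac{(p-1)^2}p=\frac1{\beta(1+\beta)}\ge\frac{Nu_0^2}{6\log2}.$$

At each step $k'+R+1\ge\frac R{R+1}(k+R+1)$. Therefore
$$N\ge R\log\Big(1+\frac{n-1}{R+2}\Big)\ge R\log\Big(1+\frac n{6R}\Big)\ge\frac R6\log\Big(1+\frac nR\Big).$$
Hence $(p-1)^2/p\ge\Lambda/(576\log2)\ge\Lambda/400$. The function $(p-1)^2/p$ increases on $[1,+\infty)$, so the bound holds for $P_n(R)$ as well. □

## 4 Upper Bounds on the Space of Real Symmetric Matrices

The proof of the transfer theorem from vectors to matrices [1, Theorem 10.1] uses the invariance of the base under permutations. Our bases do not have this invariance, so we work directly with matrices.

Recall the following formulas [2, Section V.3]. Let $\phi$ be smooth on $(0,+\infty)$, and let $X=\operatorname{diag}(x_i)$ be positive definite. The first and second derivatives of $\operatorname{tr}\phi(X)$ in the direction $H$ are
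$$\sum_i\phi'(x_i)H_{ii}\qquad\text{and}\qquad\sum_{i,j}\phi'[x_i,x_j]H_{ij}^2,\tag{4.1}$$
where $\phi'[x,y]$ is the mean value of $\phi''$ between $x$ and $y$. In what follows, a prime on a function of $X$ denotes differentiation in the direction $H$.

*Proposition 4.1: Let $G$ be a positive $C^2$ function on $\Omega_I$, and let $V>0$. Assume that*
$$\Big(\frac{\langle B,H\rangle}{\langle B,X\rangle}\Big)^2\le-V\,\frac{G''(X)}{G(X)}\tag{4.2}$$
*whenever $X\in\Omega_I$, $\operatorname{tr}H=0$ and $I\preceq B\preceq RI$. Then $P_n(R)\le(1+\sqrt V)^2$.*

*Proof:* Put $p=(1+\sqrt V)^2$ and $\tau=\sqrt V/(1+\sqrt V)$, so that
$$\frac V\tau+\frac\tau{1-\tau}=p-1.$$
By (4.2), $G$ is concave, and so is $g=G^\tau$. Let $\varphi$ be the closure of the positively homogeneous extension of $g$. It is a concave gauge of $\mathscr P_n$.

Write $m=\langle B,H\rangle/\langle B,X\rangle$ and $\ell=g'/g$. Then
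$$-\frac{g''}g=-\tau\frac{G''}G+\frac{1-\tau}\tau\ell^2\ge\frac\tau Vm^2+\frac{1-\tau}\tau\ell^2 .$$
The Cauchy–Schwarz inequality gives $(\ell-m)^2\le-(p-1)g''/g$. On $\Omega_I$ we have $\chi_B=g^{1+\beta}\langle B,\cdot\rangle^{-\beta}$, whence
$$\frac{\chi_B''}{\chi_B}=(1+\beta)\Big(\frac{g''}g+\beta(\ell-m)^2\Big)\le0 .$$
Thus $\chi_B$ is concave on $\Omega_I$, and by homogeneity on $\operatorname{int}\mathscr P_n$. Every element of $U_R$ is a multiple of such a $B$. By Proposition 2.1, $\varphi$ is $(p,R)$-admissible. □

Our first choice of $G$ is a rescaled Bose–Einstein entropy.

*Proposition 4.2: For every $\kappa>0$, there is a function $G$ satisfying (4.2) with*
$$V=\Big(1+\log\Big(1+\frac n\kappa\Big)\Big)\max_{0\le z\le b}\frac{bz+\kappa z^2}{(1+z)^2}.$$

*Proof:* Let $G(X)=\operatorname{tr}\phi(X)$, where
$$\phi(x)=x\log\Big(1+\frac1{\kappa x}\Big)+\frac1\kappa\log(1+\kappa x).$$
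Then $\phi'(x)=\log(1+1/(\kappa x))$, so $\phi$ is concave. On $\Omega_I$,
$$0<G\le n\phi(1/n)\le1+\log(1+n/\kappa).$$
The logarithmic mean does not exceed the arithmetic mean. Hence, for $x\ne y$,
$$-\phi'[x,y]=\frac{\log(x+\kappa xy)-\log(y+\kappa xy)}{x-y}\ge\frac1{(x+y)/2+\kappa xy},$$
and the inequality extends to $x=y$.

We may assume that $X$ is diagonal. Put $C=B-I$ and $z=\langle C,X\rangle\in[0,b]$. Then $\langle B,H\rangle=\langle C,H\rangle$ and $\langle B,X\rangle=1+z$. By (4.1) and the Cauchy–Schwarz inequality,
$$\langle C,H\rangle^2\le-G''(X)\big(\operatorname{tr}(XC^2)+\kappa\operatorname{tr}(XCXC)\big)\le-G''(X)\,(bz+\kappa z^2).$$
In the last step we used $C^2\preceq bC$ and $X^{1/2}CX^{1/2}\succeq0$. □

*End of the proof of Theorem 2.1:* Suppose first that $R\le n$, and take $\kappa=R$. With $w=z/(1+z)\le b/R$,
$$\frac{bz+Rz^2}{(1+z)^2}=bw+w^2\le\frac{2b^2}R .$$
Since $\log(1+n/R)\ge\log2$, we get $V\le2(1+1/\log2)\Lambda\le5\Lambda$. For $p=(1+\sqrt V)^2$ one has $(p-1)^2/p\le4V$, and the bound follows.

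Suppose now that $R\ge n$. Since $R\log(1+n/R)$ increases with $R$, we have $\Lambda\ge(1-1/n)^2\,n\log2$. The bound then follows from $P_n(R)\le n$. □

## 5 The Exact Constant: A Lower Bound

For $0<s\le1$ put
$$a(s)=\tfrac12\max\{0,\,1-\theta/s\}.$$
Direct integration gives
$$\bar\mu_1:=\int_0^1a(s)\,ds=\tfrac12(1-\theta+\theta\log\theta),$$
$$\bar\mu_2:=\int_0^1s\,a(s)(1-a(s))\,ds=\tfrac18(1-\theta^2+2\theta^2\log\theta).$$
From $b=4\theta/(1-\theta)^2$ we deduce
$$\theta(1+b\bar\mu_1)=2b\bar\mu_2,\qquad c(R)=\frac{\theta^2}{4\bar\mu_2}=\frac{b^2\bar\mu_2}{(1+b\bar\mu_1)^2}.\tag{5.1}$$
The next theorem gives a discrete version of the last quotient as a lower bound.

*Theorem 5.1: Let $q,\delta\in(0,1)$ and let $J\ge1$ be an integer. There is a constant $C=C(q,J,\delta)$ with the following property. Let $D\ge2$ be an integer, and let $a_0,\dots,a_{J-1}\in[0,\frac12]$ be multiples of $1/D$, not all zero. Set*
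$$\mu_1=(1-q)\sum_lq^la_l,\qquad\mu_2=(1-q)\sum_lq^{2l}a_l(1-a_l).$$
*Then, for all $R>1$ and $n\ge CD$,*
$$p_n(R)-1\ge(1-\delta)\,\frac{1-q}{\log(1/q)}\,\frac{b^2\mu_2}{(1+b\mu_1)^2}\,\log\frac nD .$$

The proof repeats many times one elementary spreading step. Its cost is measured by the Rényi entropy of a probability vector,
$$S(y)=-\frac1\varepsilon\log\sum_i y_i^{1+\varepsilon}.$$

*Proposition 5.1: Let $0<\zeta\le\varepsilon\le\frac14$. Let $M\ge1/(\varepsilon^2\zeta)$ be an integer, let $r$ be a multiple of $D$, and let $a\in[0,\frac12]$ be a multiple of $1/D$. Assume that $y\in\mathbb R^r$ is a positive probability vector with*
$$S(y)\ge S_0:=\log\big((M+1)D\big)+\frac{1+\varepsilon}\varepsilon\log\frac1\varepsilon .$$
*Then there are a vector $h$ which spreads $y$ and a set $A$ of indices such that $y+h$ is positive and*

i) $|A|\le ar$ *and* $y(A)\le a$,

ii) $h(A)\ge(1-\varepsilon)\,\zeta\,a(1-a)$,

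iii) $S(y+h)\ge S(y)-\frac12(1+6\varepsilon)\,\zeta^2a(1-a)$.

*Proof:* By Hölder's inequality, a set of at most $(M+1)D$ indices has $y$-mass at most
$$\big((M+1)De^{-S(y)}\big)^{\varepsilon/(1+\varepsilon)}\le\varepsilon.$$
In particular $r>(M+1)D$.

Arrange the coordinates in nonincreasing order, and cut them into consecutive blocks $C_1,C_2,\dots$ of length $D$. Let $z_\nu$ be the smallest coordinate in $C_\nu$. Let $A$ consist of the first $aD$ indices of each $C_\nu$ with $\nu>M$. Put $h=0$ on the first $M$ blocks, and
$$h_i=\zeta z_\nu(\mathbf 1_A(i)-a)\qquad\text{for }i\in C_\nu,\ \nu>M.$$
Then $h$ spreads $y$, and $|h_i|\le\zeta z_\nu\le\zeta y_i$ on $C_\nu$.

i) The first inequality is clear. The second follows from $y(A\cap C_\nu)\le aDz_{\nu-1}\le a\,y(C_{\nu-1})$.

ii) We have $h(A)=\zeta a(1-a)\sum_{\nu>M}Dz_\nu$. Since $Dz_\nu\ge y(C_{\nu+1})$, the last sum is at least $1-y(C_1\cup\dots\cup C_{M+1})\ge1-\varepsilon$.

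iii) Put $\Sigma=\sum y_i^{1+\varepsilon}$. For $i\in C_\nu$, Taylor's formula gives
$$(y_i+h_i)^{1+\varepsilon}\le y_i^{1+\varepsilon}+(1+\varepsilon)y_i^\varepsilon h_i+\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon)}z_\nu^{\varepsilon-1}h_i^2 .$$
For $\nu>M$,
$$\sum_{C_\nu}z_\nu^{\varepsilon-1}h_i^2=\zeta^2a(1-a)Dz_\nu^{1+\varepsilon},$$
and these terms have sum at most $\zeta^2a(1-a)\Sigma$. Moreover,
$$\sum_{C_\nu}y_i^\varepsilon h_i\le\zeta a(1-a)Dz_\nu(z_{\nu-1}^\varepsilon-z_\nu^\varepsilon)\le\zeta a(1-a)D(z_{\nu-1}^{1+\varepsilon}-z_\nu^{1+\varepsilon}).$$
These terms telescope. As $Dz_M^{1+\varepsilon}\le\Sigma/M$, their sum is at most $\varepsilon^2\zeta^2a(1-a)\Sigma$. Finally,
$$\frac{1+\varepsilon}{1-\varepsilon}+2\varepsilon(1+\varepsilon)\le1+6\varepsilon .$$
Thus $\Sigma$ is multiplied by at most $1+\frac\varepsilon2(1+6\varepsilon)\zeta^2a(1-a)$, which proves (iii). □

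*Proof of Theorem 5.1:* Fix $0<\varepsilon\le\frac14$ and put
$$N=\lceil J/\varepsilon\rceil,\qquad M=\lceil\varepsilon^{-3}q^{-J}\rceil,\qquad\zeta_l=\varepsilon q^l .$$
Let $r$ be the largest multiple of $D$ not exceeding $\varepsilon(1-q)n/N$. When $n/D$ is large,
$$L:=\log r-S_0=\log(n/D)+O(1),$$
where $O(1)$ depends only on $q,J,\varepsilon$. Set
$$k=\Big\lfloor\frac{2(1-q)L}{(1+6\varepsilon)\varepsilon^2\mu_2}\Big\rfloor .$$

Choose $N$ disjoint groups of $r$ coordinates. Put $\eta=q^N/n$ and $m_j=(1-q)q^{j-1}$ for $1\le j\le N$. Note that $\eta r\le\varepsilon m_j$. We construct a chain of points in periods $i=1,\dots,N-J+1$. During period $i$ the current point has the form
$$x=\eta\mathbf 1+\sum_{j=i}^Nm_jy^j,$$
where $y^j$ is a probability vector carried by the $j$-th group. The coordinates of $x$ have sum $q^{i-1}$. At the start every $y^j$ is uniform on its group.

Period $i$ consists of $k$ steps. In each step, for all $l=0,\dots,J-1$ simultaneously, we apply Proposition 5.1 to $y^{i+l}$ with $(a,\zeta)=(a_l,\zeta_l)$, and we replace $y^{i+l}$ by $y^{i+l}+h^{i+l}$. At the end of the period we delete the term $m_iy^i$. This deletion does not increase $\chi$.

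Each $y^j$ starts with entropy $\log r$, and undergoes at most $k$ steps of each type $l$. Its total loss of entropy is therefore at most
$$\frac k2(1+6\varepsilon)\sum_l\zeta_l^2a_l(1-a_l)=\frac{k(1+6\varepsilon)\varepsilon^2\mu_2}{2(1-q)}\le L .$$
So the hypothesis $S(y^j)\ge S_0$ holds throughout.

Consider one step of period $i$. The increment $h=\sum_lm_{i+l}h^{i+l}$ spreads $x$. Let $A$ be the union of the $J$ sets given by Proposition 5.1, and let $e=\mathbf 1+b\mathbf 1_A\in U_R$. By parts (i) and (ii) of that proposition, and since $\eta r\le\varepsilon m_j$,
$$\langle e,h\rangle\ge q^{i-1}(1-\varepsilon)\varepsilon b\mu_2,\qquad\langle e,x\rangle\le q^{i-1}\big(1+(1+\varepsilon)b\mu_1\big).$$
Hence
$$u\ge u_0:=\frac{(1-\varepsilon)\,\varepsilon b\mu_2}{(1+\varepsilon)(1+b\mu_1)} .$$
We have $u_0\le\varepsilon$, because $\mu_2\le\mu_1$. By (3.2), the step lowers $\log\chi$ by at least $\beta u_0^2/(2+2\varepsilon)$.

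By (3.1), the first point of the chain satisfies $\chi\le\chi(\mathbf 1)/n$, and the last one satisfies $\chi\ge\eta\chi(\mathbf 1)$. The total decrease of $\log\chi$ is thus at most $N\log(1/q)$. There are at least $(1-\varepsilon)Nk$ steps, so
$$p-1=\frac1\beta\ge\frac{(1-\varepsilon)\,k\,u_0^2}{2(1+\varepsilon)\log(1/q)} .$$
Since $\mu_2\le1/4$, the number $k$ tends to infinity with $n/D$, uniformly in $D$ and the $a_l$. Substitute the values of $k$ and $u_0$. The theorem follows on taking first $\varepsilon$ small and then $n/D$ large. □

*Corollary 5.1:*

i) *For fixed $R>1$, $\liminf_{n\to\infty}p_n(R)/\log n\ge c(R)$.*

ii) *If $R\to\infty$ and $n/R\to\infty$, then $\liminf p_n(R)/(R\log(n/R))\ge1/4$.*

*Proof:*

i) Take $J$ with $q^J\le\theta$, and rational numbers $a_l\in[0,\frac12]$ within $1-q$ of $a(q^l)$. As $q\to1$, the Riemann sums $\mu_1,\mu_2$ tend to $\bar\mu_1,\bar\mu_2$, and $(1-q)/\log(1/q)\to1$. Apply Theorem 5.1 for each fixed $q$, and then use (5.1).

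ii) Fix $q$. Take $J=1$, $D=\lceil(1-q)b\rceil\le R$ and $a_0=1/D$. Then $b\mu_1\to1$ and $b\mu_2\to1$. Theorem 5.1 gives the lower limit $(1-q)/(4\log(1/q))$. Now let $q\to1$. □

## 6 The Exact Constant: An Asymptotically Optimal Gauge

The chain of Section 5 suggests keeping track of the mass carried by the small eigenvalues at every scale. We build $G$ as a geometric mean of smoothed versions of these masses.

*Theorem 6.1: For fixed $R>1$, $\limsup_{n\to\infty}P_n(R)/\log n\le c(R)$.*

*Proof:* We keep the function $a$ of Section 5, and put $\mu_3=\int_0^1s\,a(s)^2\,ds$. From $sa(1-2a)=\theta a$ and (5.1) we get
$$\mu_3=\bar\mu_2-\theta\bar\mu_1=\theta/b-\bar\mu_2 .$$
Hence, for $z\ge0$ and $w=1+bz$,
$$\frac{b^2(\theta z+\mu_3)}{(1+bz)^2}=\frac{b\theta}w-\frac{b^2\bar\mu_2}{w^2}\le\frac{\theta^2}{4\bar\mu_2}=c(R).\tag{6.1}$$

*The function.* Fix $0<\varepsilon<\min\{\theta,\frac14\}$. For $x>0$ and real $\lambda$, define
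$$\sigma_\lambda(x)=\frac1{1+e^\lambda x^\varepsilon},\qquad\pi_\lambda=\sigma_\lambda(1-\sigma_\lambda),\qquad\phi_\lambda(x)=\int_0^x\sigma_\lambda(y)\,dy .$$
A dot will denote differentiation in $\lambda$. We have
$$\dot\sigma_\lambda=-\pi_\lambda,\qquad x\sigma_\lambda'(x)=-\varepsilon\pi_\lambda(x),\qquad|x\pi_\lambda'(x)|\le\varepsilon\pi_\lambda(x).$$
For $y\le x$ we have $\sigma_\lambda(y)\le(x/y)^\varepsilon\sigma_\lambda(x)$, and so $\phi_\lambda(x)\le x\sigma_\lambda(x)/(1-\varepsilon)$.

All the integrals in $\lambda$ are taken over $[\lambda_0,\lambda_1]$, where
$$\lambda_0=\log\varepsilon,\qquad\lambda_1=-\log\varepsilon+\varepsilon\log(n/\varepsilon),\qquad T=\lambda_1-\lambda_0 .$$
For $\varepsilon/n\le x\le1$,
$$\sigma_{\lambda_0}(x)\ge1-\varepsilon,\qquad\sigma_{\lambda_1}(x)\le\varepsilon,\qquad1-2\varepsilon\le\int\pi_\lambda(x)\,d\lambda\le1 .\tag{6.2}$$
Put $\tau=1-\sqrt\varepsilon$ and
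$$v_\lambda(X)=\operatorname{tr}\phi_\lambda(X),\qquad G_0(X)=\exp\Big(\frac\tau T\int\log v_\lambda(X)\,d\lambda\Big).$$

Fix $X\in\Omega_I$ with eigenvalues $x_i\ge\varepsilon/n$. We may assume that $X$ is diagonal. Fix $H$ with trace zero, and write
$$\gamma_\lambda=\frac{v_\lambda'}{v_\lambda},\qquad Q=-\int\frac{v_\lambda''}{v_\lambda}\,d\lambda .$$
Differentiating twice and using $(\int\gamma_\lambda\,d\lambda)^2\le T\int\gamma_\lambda^2\,d\lambda$, we find
$$-\frac{G_0''}{G_0}\ge\frac\tau T\Big(Q+\sqrt\varepsilon\int\gamma_\lambda^2\,d\lambda\Big).\tag{6.3}$$

*The form $Q$.* Set $s_\lambda=\sum x_i\sigma_\lambda(x_i)\in(0,1)$. Then
$$\dot s_\lambda=-\sum x_i\pi_\lambda(x_i)\in[-\tfrac14,0),\qquad v_\lambda\le\min\Big\{1,\frac{s_\lambda}{1-\varepsilon}\Big\}.$$
On $[\varepsilon/n,1]$ define $W$ by
$$\frac1{W(x)}=\int\frac{\pi_\lambda(x)}{s_\lambda}\,d\lambda .$$
By (6.2) we have $W\le2$, and therefore $|xW'(x)|\le\varepsilon W(x)\le2\varepsilon$.

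By (4.1), $Q=\sum q_{ij}H_{ij}^2$, where $q_{ij}$ is the mean value between $x_i$ and $x_j$ of
$$\frac\varepsilon x\int\frac{\pi_\lambda(x)}{v_\lambda}\,d\lambda\ \ge\ \frac{\varepsilon(1-\varepsilon)}{xW(x)} .$$
By Jensen's inequality, $\varepsilon(1-\varepsilon)/q_{ij}$ is at most the mean value of $xW(x)$ on the same interval. Suppose that $x_i\le x\le x_j$. The bound on $W'$ gives
$$xW(x)\le xW(x_j)+2\varepsilon(x_j-x),\qquad x_iW(x_j)\le x_iW(x_i)+2\varepsilon(x_j-x_i).$$
Averaging the first inequality and then using the second, we obtain, with $W_i=W(x_i)$,
$$\frac{\varepsilon(1-\varepsilon)}{q_{ij}}\le\frac{x_i(W_i+4\varepsilon)+x_j(W_j+4\varepsilon)}2 .\tag{6.4}$$

*A diagonal correction.* Put $a_\lambda=a(s_\lambda)$. This function of $\lambda$ is Lipschitz and nonincreasing. It satisfies $a_{\lambda_0}\le\frac12$, and $a_{\lambda_1}=0$ because $s_{\lambda_1}\le\varepsilon<\theta$. Since $|\dot a_\lambda|\le1/(8\theta)$, we have $\int\dot a_\lambda^2\,d\lambda\le1/(16\theta)$. Define
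$$k_i=a_{\lambda_0}+\int\dot a_\lambda\,\sigma_\lambda(x_i)\,d\lambda\in[0,\tfrac12],\qquad Z=\operatorname{diag}(k_i).$$
As $\operatorname{tr}H=0$, formula (4.1) gives $\langle Z,H\rangle=\int\dot a_\lambda v_\lambda\gamma_\lambda\,d\lambda$. Hence
$$\langle Z,H\rangle^2\le\frac1{16\theta}\int\gamma_\lambda^2\,d\lambda .\tag{6.5}$$

Let $k_i^0=\int a_\lambda\pi_\lambda(x_i)\,d\lambda$. Integration by parts and (6.2) give $k_i^0\le k_i\le k_i^0+\varepsilon/2$. Since $1-2a(s)\le\theta/s$, it follows from (6.2) that $1-2k_i\le2\varepsilon+\theta/W_i$. Thus
$$W_i(1-2k_i)\le\theta+4\varepsilon .\tag{6.6}$$
By the Cauchy–Schwarz inequality,
$$W_i(k_i^0)^2\le\int s_\lambda a_\lambda^2\,\pi_\lambda(x_i)\,d\lambda.$$
Also $k_i^2\le(k_i^0)^2+\varepsilon/2$. Multiplying by $x_i$ and summing, we get
$$\sum x_iW_ik_i^2\le\int s_\lambda\,a(s_\lambda)^2(-\dot s_\lambda)\,d\lambda+\varepsilon\le\mu_3+\varepsilon .\tag{6.7}$$

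*Verification of (4.2).* Write $B=I+bF$ with $0\preceq F\preceq I$. Put $z=\langle F,X\rangle\in[0,1]$ and $Y=F-Z$. Since $F^2\preceq F$,
$$(Y^2)_{ii}\le F_{ii}(1-2k_i)+k_i^2\le1 .$$
By (6.4), (6.6) and (6.7),
$$\varepsilon(1-\varepsilon)\sum_{i,j}\frac{Y_{ij}^2}{q_{ij}}\le\sum_ix_i(W_i+4\varepsilon)(Y^2)_{ii}\le\theta z+\mu_3+9\varepsilon .$$
Now $\langle F,H\rangle=\langle Y,H\rangle+\langle Z,H\rangle$. The Cauchy–Schwarz inequality and (6.5) yield
$$\langle F,H\rangle^2\le\Big(\frac{\theta z+\mu_3+9\varepsilon}{\varepsilon(1-\varepsilon)}+\frac1{16\theta\sqrt\varepsilon}\Big)\Big(Q+\sqrt\varepsilon\int\gamma_\lambda^2\,d\lambda\Big).$$
We have $\langle B,H\rangle=b\langle F,H\rangle$ and $\langle B,X\rangle=1+bz$. By (6.1) and (6.3), the function $G_0$ satisfies (4.2) at $X$ with
$$V_0=\big(c(R)+\delta_\varepsilon\big)\frac T\varepsilon .$$
Here $\delta_\varepsilon$ depends only on $R$ and $\varepsilon$, and tends to $0$ with $\varepsilon$.

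To remove the restriction $x_i\ge\varepsilon/n$, define $G(X)=G_0(\tilde X)$, where $\tilde X=(1-\varepsilon)X+\varepsilon I/n$. The direction $H$ becomes $(1-\varepsilon)H$, and $\langle B,\tilde X\rangle\le(1+\varepsilon R)\langle B,X\rangle$. So $G$ satisfies (4.2) on all of $\Omega_I$ with
$$V=V_0\Big(\frac{1+\varepsilon R}{1-\varepsilon}\Big)^2 .$$
For fixed $\varepsilon$ we have $T/\varepsilon=\log n+O(1)$. Apply Proposition 4.1, let $n\to\infty$, and then let $\varepsilon\to0$. □

*Proof of Theorem 2.2:* It suffices to consider sequences $(n,R)$ with $n/R\to\infty$ along which $R$ has a limit in $[R_0,+\infty]$.

If the limit is finite, the result follows from Corollary 5.1(i) and Theorem 6.1, because $p_n\le P_n$ are nondecreasing in $R$ and $c$ is continuous.

If $R\to\infty$, then $c(R)\sim R/4$, and Corollary 5.1(ii) is the lower bound. For the upper bound, fix $\delta>0$ and take $\kappa=\delta R$ in Proposition 4.2. Then
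$$V\le\Big(\frac14+\delta\Big)R\Big(1+\log\Big(1+\frac n{\delta R}\Big)\Big).$$
Proposition 4.1 gives $\limsup P_n(R)/(R\log(n/R))\le\frac14+\delta$, and $\delta$ is arbitrary. □

## 7 Applications to Power Means and to Infinite Dimensional Spaces

*Corollary 7.1: Let $R_n>1$. The sequence $p_n(R_n)$ is bounded if and only if $R_n-1=O(1/\sqrt{\log n})$. The same holds for $P_n(R_n)$.*

*Proof:* By Theorem 2.1, either sequence is bounded if and only if $\Lambda$ is bounded. For $R\ge2$ we have $\Lambda\ge\frac12\log(1+n/2)$. For $R\le2$, $\Lambda$ is of order $(R-1)^2\log n$. □

*Remark 7.1:* Let $\xi_r(x)=(\sum x_i^r)^{1/r}$ with $0<r<1$, and let $e$ have condition number $R$. Theorem 8.2(ii) of [1] states that the potential of $\xi_r$ is convex on $\Omega_e\times(0,+\infty)$ as soon as $p\ge(R^r-r)/(1-r)$. Corollary 7.1 shows that this is false for large $n$. The error is in the last estimate of the proof, where $\sum e_i^r\sum e_i^{-r}$, which is at least $n^2$, is bounded by $R^r$.

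Part (iii) of the same theorem, which allows every $p\ge1$ for the gauge $\min x_i$, also fails. Where $x_1$ is the smallest coordinate the potential equals $(t/x_1)^p$, and this is not convex for any $p>0$.

Finally, consider the cone of nonnegative functions in $L^2(\Omega)$, where $\Omega$ is a compact subset of a Euclidean space with positive Lebesgue measure. Concave gauges of this cone are constructed in [1, Section 6]. The cone has empty interior, so potentials are considered on the set where the gauge is positive.

*Corollary 7.2: Let $\varphi$ be a concave gauge of this cone, not identically zero on it. Let $p>0$ and $R>1$. There is a measurable function $e$ with $1\le e\le R$ such that $(t/\varphi(x))^p$ is not convex on*
$$\Big\{x:\varphi(x)>0,\ \int_\Omega ex=1\Big\}\times(0,+\infty).$$

*Proof:* Assume the contrary. After increasing $p$, we may suppose that $p>1$. Choose $g\ge0$ with $\varphi(g)>0$. Given $n$, partition $\Omega$ into sets $\Omega_1,\dots,\Omega_n$ on which $g$ has equal integrals. Then
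$$(x_1,\dots,x_n)\longmapsto\varphi\Big(\sum x_i\,g\,\mathbf 1_{\Omega_i}\Big)$$
is a concave gauge of the orthant. Using the functions $e=\sum e_i\mathbf 1_{\Omega_i}$ and homogeneity, we see that it is $(p,R)$-admissible. Hence $p\ge p_n(R)$ for every $n$, contrary to Theorem 2.1. □
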